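\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Abar}{\overline{\mathcal{A}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bQ}{\mathbf{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sample Path Convergence Time of Time Average Optimization without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of a time average cost under $L$ time average constraints when the observed events may depend on each other, and on past decisions, in any way. Decisions are bounded and the constraints have slack $\xi$. Let $\Delta\geq1$ bound the deviation, on the realized path, of the partial sums of the per-slot dual functions from a linear trend. We give a randomized controller that is told only the horizon $T$. With probability at least $1-\delta$, its cumulative excess cost and constraint violations at slot $T$ are $\mathcal{O}((L+1/\xi)\Delta\log(2+T/\Delta)+\log(1/\delta))$. For the expected error, the logarithmic factor and a polynomial dependence on $L$ are both necessary. If the deviation on windows of $n$ slots is at most $\Delta n^H$, with $0<H<1$, then the input averages to accuracy $\varepsilon$ in $\tau=(\Delta/\varepsilon)^{1/(1-H)}$ slots. For fixed $L$ and $H$ and small fixed $\xi$ and $\delta$, we show that the optimal worst-case convergence time is of order $\tau$ when the horizon is known, and of order $\tau/\varepsilon$ when it is not. As an application, the known-horizon controller has convergence time $\mathcal{O}(\varepsilon^{-2}\log\frac{2}{\varepsilon\delta})$ on band-limited Gaussian fading channels with bounded spectral density, which are not strongly mixing.
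\end{abstract}

\section{Introduction}
A controller acts in slots $t=1,2,\ldots$. In slot $t$ it sees an event $w[t]$ and selects a vector $\bz[t]=(z_0[t],\ldots,z_L[t])$ from an option set $\mathcal{A}(w[t])\subseteq[-1,1]^{L+1}$, where $L\geq1$. Its aim is
\begin{equation}\label{problem}
\min~\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tz_0[t]\qquad\textrm{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tz_l[t]\leq0,\quad l=1,\ldots,L.
\end{equation}
For i.i.d.\ events and constraints with slack, Wei, Yu and Neely \cite{WYN} proved that drift-plus-penalty is within $\mathcal{O}(\varepsilon)$ of solving \eqref{problem}, with high probability, after $\varepsilon^{-2}$ slots times logarithmic factors. Up to logarithms, this is the time that an i.i.d.\ sequence needs to average out. They describe independence as mainly a convenience of the analysis. We ask whether control is as fast as averaging for \emph{every} input.

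To state the question, let $\Theta=\{\theta\in\mathbb{R}_+^{L+1}:\sum_l\theta_l=1\}$, and write $\|f\|=\max_\Theta|f|$ for a function $f$ on $\Theta$. The \emph{dual function} of a compact set $\mathcal{C}$ is $\theta\mapsto\min_{\bz\in\mathcal{C}}\theta\cdot\bz$. Let $g_t$ be the dual function of $\mathcal{A}(w[t])$. Let $\Abar\subseteq[-1,1]^{L+1}$ be a compact convex \emph{reference set} with dual function $\overline g$, and put
\[z^{opt}=\min\{a_0:\ba\in\Abar,~a_l\leq0\textrm{ for all }l\geq1\},\qquad\bb=(z^{opt},0,\ldots,0).\]
For stationary events, the natural choice of $\Abar$ is the closure of the set of means of randomized stationary policies, and then $\overline g=\expect{g_t}$. The cumulative error at slot $T$ is
\[\Err(T)=\max_{0\leq l\leq L}\sum_{t=1}^T(z_l[t]-b_l).\]
The decisions give an \emph{$\varepsilon$ approximation at $T$} if $\Err(T)\leq\varepsilon T$.

\begin{definition}
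Let $\Delta\geq1$ and $0\leq H<1$. A path is \emph{$(\Delta,H)$-regular up to $T$} if every set $I\subseteq\{1,\ldots,T\}$ of consecutive slots satisfies
\begin{equation}\label{regular}
\Big\|\sum_{t\in I}(g_t-\overline g)\Big\|\leq\Delta|I|^H.
\end{equation}
We call such a set $I$ a \emph{window}, and we call $\tau=(\Delta/\varepsilon)^{1/(1-H)}$ the \emph{averaging time}.
\end{definition}

Regularity is a property of a single path. Every path is $(\Delta,0)$-regular up to $T$ with
\begin{equation}\label{prefix}
\Delta=\max\Big\{1,~2\max_{s\leq T}\Big\|\sum_{t=1}^s(g_t-\overline g)\Big\|\Big\}.
\end{equation}

\subsection{Related problems and applications}
Problem \eqref{problem} models power control and scheduling in networks \cite{book}, where the input is often dependent. Fading is correlated, traffic can have long memory, and orbital motion is nearly periodic. Condition \eqref{regular} treats these cases together. For $H=0$ it is a two-sided analogue of the burstiness constraint of Cruz \cite{Cruz}. Some such condition is needed, since the hindsight optimum is unattainable on general sequences \cite{MTY}.

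The condition concerns optimal \emph{values} only. Two option sets can have almost the same dual function and very different minimizers. Thus \eqref{regular} does not give a comparable bound on the decisions of a fixed policy. The input in Section \ref{sec:horizon} is an example.

\subsection{The randomized price algorithm}\label{sec:alg}
Time is divided into frames $j=0,1,2,\ldots$ whose integer lengths satisfy
\begin{equation}\label{frames}
k_0=1,\qquad k_{j-1}/2\leq k_j\leq2k_{j-1}.
\end{equation}
The length $k_j$ may depend on the events before frame $j$. Let $t_j$ be the number of slots before frame $j$. The decision in frame $0$ is arbitrary. After it, a vector $\bQ\in\mathbb{R}^{L+1}$ of signed virtual queues is set to zero. Each frame $j\geq1$ is divided into epochs as follows.
\begin{enumerate}
\item \emph{Start of the frame.} Form the empirical set and its dual function,
\[\widehat{\mathcal{A}}_j=\frac1{t_j}\sum_{t\leq t_j}\operatorname{conv}\mathcal{A}(w[t]),\qquad\widehat g_j=\frac1{t_j}\sum_{t\leq t_j}g_t.\]
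Among the points of $\widehat{\mathcal{A}}_j$ that minimize $\max\{0,y_1,\ldots,y_L\}$, choose a target $\by_j$ with the smallest coordinate $0$. Put $m_j=2k_j-k_{j-1}\geq0$. Set $\bQ\leftarrow\bQ-m_j\by_j$, $n\leftarrow2k_j$ and $V\leftarrow16$. For the current values of $\bQ$ and $n$, write
\begin{equation}\label{potential}
\psi(\theta)=\theta\cdot\bQ+n\widehat g_j(\theta),\qquad M=\max_\Theta\psi.
\end{equation}
\item \emph{Start of an epoch.} Let $p$ be the probability density on $\Theta$ proportional to $e^{\psi/V}$. It stays fixed during the epoch.
\item \emph{Each slot.} Observe $w[t]$, draw a fresh price $\theta[t]$ from $p$, and choose $\bz[t]\in\mathcal{A}(w[t])$ to minimize $\theta[t]\cdot\bz[t]$. Set $\bQ\leftarrow\bQ+\bz[t]$ and $n\leftarrow n-1$. If the frame is over, go to step 1. Otherwise, if $M$ exceeds its value at the start of the epoch by more than $4LV$, the epoch \emph{overflows}: double $V$ and go to step 2.
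\end{enumerate}
The decision in step 3 is a weighted minimization of the kind used by drift-plus-penalty. Producing the weights costs more, since the controller stores past events, solves convex programs and samples from a log-concave density. Our results count slots and make no claim about running time.

\subsection{Related algorithms and convergence time}
For i.i.d.\ events, drift-plus-penalty has convergence time $\mathcal{O}(\varepsilon^{-2})$ in expectation \cite{simple}, with faster rates under additional structure \cite{energy,SN}. Among later results for online allocation, Balseiro, Lu and Mirrokni \cite{BLM} treat corrupted, mixing and periodic inputs. Li and Zhang \cite{LZ} treat Markov-modulated request types. Faw, Singla and Wang \cite{FSW} treat independent, non-identical requests given samples. These results rest on a probabilistic model of the input. Jenatton et al.\ \cite{JHCA} give pathwise bounds for a primal-dual method in terms of the partial sums of residuals of the offline solution.

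The closest result we know is Neely's lookahead analysis of drift-plus-penalty on arbitrary paths \cite{universal}. With parameter $V$ and lookahead $n$, its cost error is of order $n/V$, and its constraint error is at best of order $V/T$. Under \eqref{regular}, bringing the lookahead benchmark within $\mathcal{O}(\varepsilon)$ of $z^{opt}$ calls for $n$ of order $\tau$. That analysis therefore needs $T$ of order $\tau/\varepsilon^2$.

Several of our ingredients are known. Averaging linear minimizers gives a generalized Steiner point, whose stability is used in convex body chasing \cite{BKLLS}. Exponential weights on a simplex, and their analysis by shrinking the simplex toward a point, come from universal portfolios \cite{Cover,BK}. Empirical dual functions are used for network control in \cite{HLH}. Re-solving often near the start or the end of a horizon appears in \cite{AWY,JK,LWZ}.

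\subsection{Contributions and roadmap to proof}
Assume that the reference set has slack $\xi$ (Assumption \ref{as:slack}). We prove the following.
\begin{itemize}
\item \emph{Known horizon.} A controller that is told only $T$ satisfies, with probability at least $1-\delta$,
\[\Err(T)=\mathcal{O}\big((L+1/\xi)\Delta\log(2+T/\Delta)+\log(1/\delta)\big),\]
where $\Delta$ is the realized quantity \eqref{prefix}. On $(\Delta,H)$-regular paths with $H>0$, the factor $\log(2+T/\Delta)$ is replaced by $T^H/H$ (Theorem \ref{thm:known}).
\item \emph{No horizon.} A controller with no parameters has error $\mathcal{O}((L+1/\xi)(\Delta T)^{1/(2-H)}+\log(1/\delta))$ on $(\Delta,H)$-regular paths, for all $T$ at once (Theorem \ref{thm:free}).
\item \emph{Lower bounds.} Both rates are optimal in $T$ and $\Delta$ in the worst case, already for $L=1$ (Theorems \ref{thm:log} and \ref{thm:horizon}). For $H=0$, the factor $L$ in the known-horizon bound cannot be reduced below order $L^{1/3}/\log L$ (Theorem \ref{thm:dim}). The lower bounds on the logarithm and on the factor $L$ are for the expected error.
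\end{itemize}
For fixed $L$, $H\in(0,1)$, $\xi\leq1/2$ and $\delta<1/16$, the optimal worst-case convergence time is thus of order $\tau$ with a known horizon and $\tau/\varepsilon$ without one. Take $\Delta=1$ and $H=1/2$, the exponent of independent events. The lookahead analysis gives $\varepsilon^{-4}$, the optimum without a horizon is $\varepsilon^{-3}$, and the optimum with a horizon is $\varepsilon^{-2}$. So under \eqref{regular} alone, no controller can reproduce the guarantee of \cite{WYN} at all later slots, but its rate can be attained at any slot named in advance.

The proof of the upper bounds has three steps.
\begin{enumerate}
\item The mean response to a random price is linear in $g_t$. The mean decisions of an epoch therefore depend on its events only through $\sum_tg_t$, whatever their order.
\item A perturbation of this sum may move the decisions far. We show that in each direction $\theta$ the displacement is small relative to $M-\psi(\theta)+LV$, so the remaining slots can repair most of it.
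\item A mixture of exponential supermartingales controls the controller's own randomness. This is the only probabilistic step, and it allows nonconvex option sets.
\end{enumerate}

\section{Assumptions and Preliminaries}
\subsection{Basic assumptions}
\begin{assumption}\label{as:bounded}
Each $\mathcal{A}(w)$ is a nonempty compact subset of $[-1,1]^{L+1}$ and depends measurably on $w$.
\end{assumption}
\begin{assumption}\label{as:fresh}
Given the history before slot $t$ and the event $w[t]$, the price $\theta[t]$ has density $p$.
\end{assumption}
This says only that the current event cannot anticipate the controller's next random draw. It may depend on all earlier events, prices and decisions.
\begin{assumption}\label{as:slack}
The reference set has \emph{slack} $\xi\in(0,1]$: some $\ba^{(\xi)}\in\Abar$ has $a_l^{(\xi)}\leq-\xi$ for all $l\geq1$.
\end{assumption}
The algorithm does not know $\Abar$, $\xi$, $\Delta$ or $H$. It breaks ties lexicographically. The dual function of a subset of $[-1,1]^{L+1}$ is concave, bounded by $1$, and $1$-Lipschitz in the $\ell_1$ norm. Integrals and gradients on $\Theta$ refer to its $L$-dimensional affine hull.

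\subsection{Interpretation of the potential and the targets}
If $\mathcal{C}$ is compact and convex with dual function $g$, the minimax theorem gives, for every vector $\ba$,
\begin{equation}\label{minimax}
\min_{\mathbf{c}\in\mathcal{C}}\max_l(c_l-a_l)=\max_{\theta\in\Theta}\big(g(\theta)-\theta\cdot\ba\big).
\end{equation}
Hence $M=\min_{\mathbf{c}\in\widehat{\mathcal{A}}_j}\max_l(Q_l+nc_l)$. This is the smallest value of the largest queue that could be reached in $n$ further average slots.

Suppose the dual functions of two compact convex sets differ by at most $\rho$. By \eqref{minimax}, for each point $\ba$ of one set there is a point of the other that is at most $\ba+\rho\mathbf{1}$ in every coordinate. In particular, if $\|\frac1T\sum_{t\leq T}g_t-\overline g\|\to0$, no schedule that meets the constraints in \eqref{problem} has limiting cost below $z^{opt}$.

\begin{lemma}\label{lem:target}
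Let $\rho_j=\|\widehat g_j-\overline g\|$. Then $\by_j\leq\bb+(3\rho_j/\xi)\mathbf{1}$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_j$, and let $\ba^*\in\Abar$ attain $z^{opt}$. Some point of $\widehat{\mathcal{A}}_j$ is at most $\ba^*+\rho\mathbf{1}$, so coordinates $1,\ldots,L$ of $\by_j$ are at most $\rho$. If $\rho>\xi$, the claim for coordinate $0$ follows from boundedness. Otherwise let $\ba=(1-\rho/\xi)\ba^*+(\rho/\xi)\ba^{(\xi)}$. Some point of $\widehat{\mathcal{A}}_j$ is at most $\ba+\rho\mathbf{1}$. That point meets all constraints and has cost at most $z^{opt}+2\rho/\xi+\rho$. The cost of $\by_j$ is no larger.
\end{proof}

\section{Convergence Time Analysis}
Assumptions \ref{as:bounded}--\ref{as:slack} hold throughout this section.

\subsection{Averaged tangent planes}
Fix an epoch of frame $j$, and condition on the history at its start. Let $\psi_0$, $M_0$ and $n_0$ be the initial values of $\psi$, $M$ and $n$. The function $u=M_0-\psi_0$ is convex, Lipschitz and nonnegative, and $p$ is proportional to $e^{-u/V}$. A Lipschitz function $f$ on $\Theta$ is differentiable almost everywhere, so we may define
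\[\St f(\theta)=\int_\Theta\big[f(\phi)+\nabla f(\phi)\cdot(\theta-\phi)\big]\,p(\phi)\,d\phi.\]
The operator $\St$ is linear and leaves affine functions unchanged.

\begin{lemma}\label{lem:smooth}
For every Lipschitz $f$ and every $\theta\in\Theta$,
\[|\St f(\theta)|\leq\|f\|\Big(1+2L+\frac{2u(\theta)}V\Big),\qquad\St u(\theta)\geq-LV.\]
\end{lemma}
\begin{proof}
Let $\phi$ have density $p$. For $0<s<1$ put $\phi_s=(1-s)\phi+s\theta$, and let $p_s$ be its density. By dominated convergence,
\begin{equation}\label{derivative}
\St f(\theta)=\expect{f(\phi)}+\lim_{s\downarrow0}\frac{\expect{f(\phi_s)-f(\phi)}}s.
\end{equation}
We have $p_s(\phi_s)=(1-s)^{-L}p(\phi)$. Since $u$ is convex and nonnegative, $u(\phi_s)\leq u(\phi)+su(\theta)$. Hence $p_s\leq\kappa_sp$ on $\Theta$, where $\kappa_s=(1-s)^{-L}e^{su(\theta)/V}$. It follows that
\[\big|\expect{f(\phi_s)-f(\phi)}\big|\leq2\|f\|\int_\Theta(p_s-p)_+\leq2\|f\|(\kappa_s-1).\]
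As $(\kappa_s-1)/s\to L+u(\theta)/V$, the first claim follows from \eqref{derivative}.

For the second claim, a change of variables and Jensen's inequality give
\[1\geq\int_{(1-s)\Theta+s\theta}p=(1-s)^L\,\expect{e^{-(u(\phi_s)-u(\phi))/V}}\geq(1-s)^Le^{-\expect{u(\phi_s)-u(\phi)}/V}.\]
Thus $\expect{u(\phi_s)-u(\phi)}\geq LV\log(1-s)$. Apply \eqref{derivative} to $f=u$ and use $u\geq0$.
\end{proof}

If $g_t$ is differentiable at an interior price $\theta[t]$, then the affine function $\theta\mapsto\theta\cdot\bz[t]$ is its tangent plane there, since it lies above $g_t$ and touches it at $\theta[t]$. Define the gap
\[\gamma_t(\theta)=\theta\cdot\bz[t]-g_t(\theta)\in[0,2].\]
By Assumption \ref{as:fresh}, its conditional mean given the past and $w[t]$ is $\St g_t(\theta)-g_t(\theta)$. Number the slots of the epoch from $1$, and put
\[F_r=\sum_{t=1}^r(g_t-\widehat g_j),\qquad\Gamma_r=\sum_{t=1}^r(\St g_t-g_t).\]

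\begin{lemma}\label{lem:gap}
If $\|F_r\|\leq V/16$, then $\Gamma_r\leq\frac58u+\frac34LV$ on $\Theta$.
\end{lemma}
\begin{proof}
If the epoch starts after $s$ slots of the frame, then $n_0=2k_j-s$ and $r\leq k_j-s$. So $r/n_0\leq1/2$. By \eqref{potential}, $\widehat g_j$ equals $-u/n_0$ plus an affine function. Since $\sum_{t\leq r}g_t=r\widehat g_j+F_r$, linearity and Lemma \ref{lem:smooth} give
\[\Gamma_r=\frac r{n_0}(u-\St u)+\St F_r-F_r\leq\frac{u+LV}2+\frac V{16}\Big(2+2L+\frac{2u}V\Big).\]
Finally, $2+2L\leq4L$.
\end{proof}

\subsection{Construction of a supermartingale}
Call an overflow after $r$ slots \emph{false} if $\|F_r\|\leq V/16$.

\begin{lemma}\label{lem:false}
Given the history at its start, an epoch with parameter $V\geq16$ ends in a false overflow with probability at most $e^{-LV/8}$.
\end{lemma}
\begin{proof}
For $x\in[0,2]$, convexity gives $e^{x/8}\leq1+\frac12(e^{1/4}-1)x\leq1+\frac65\cdot\frac x8$. Let $X_r=\sum_{t\leq r}\gamma_t-\frac65\Gamma_r$. Then, for each $\theta$, the process $e^{X_r(\theta)/8}$ stopped at the end of the epoch is a nonnegative supermartingale that starts at $1$. So is the mixture
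\[W_r=\frac1Z\int_\Theta e^{(X_r-u/4)/8},\qquad Z=\int_\Theta e^{-u/32}.\]
By Ville's inequality (Appendix \ref{app:basic}), it suffices to show that a false overflow after $r$ slots forces $W_r\geq e^{LV/8}$.

Let $\psi_r$ be the function $\psi$ after $r$ slots. The update rule gives
\[\psi_r-M_0=-u+\sum_{t\leq r}\gamma_t+F_r.\]
Suppose $\|F_r\|\leq V/16$. Using $\gamma_t\geq0$ for the lower bound and Lemma \ref{lem:gap} for the upper bound, we obtain
\begin{equation}\label{sandwich}
-u-\frac V{16}\leq\psi_r-M_0\leq X_r-\frac u4+\frac9{10}LV+\frac V{16}\leq X_r-\frac u4+LV.
\end{equation}
At an overflow, some $\theta'$ has $\psi_r(\theta')-M_0>4LV$. The function $\psi_r$ is concave, so for every $\phi\in\Theta$,
\[\psi_r\big(\tfrac34\theta'+\tfrac14\phi\big)-M_0\geq3LV-\frac{u(\phi)}4-\frac V{64}.\]
Use the upper bound in \eqref{sandwich}, and then restrict the integral to $\frac34\theta'+\frac14\Theta$:
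\[ZW_r\geq e^{-LV/8}\int_\Theta e^{(\psi_r-M_0)/8}\geq4^{-L}e^{(2LV-V/64)/8}Z.\]
Since $V\geq16$, this gives $\log W_r\geq LV\big(\frac14-\frac1{512}-\frac{\log4}{16}\big)\geq LV/8$.
\end{proof}

\subsection{A bound for arbitrary frames}
For $j\geq1$, define
\[D_j=\max_I\Big\|\sum_{t\in I}(g_t-\widehat g_j)\Big\|,\]
where $I$ ranges over the windows inside frame $j$. This quantity is determined by the events up to the end of the frame.

\begin{theorem}\label{thm:main}
Run the algorithm with any frames satisfying \eqref{frames}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $T$ and all reference sets at once, with $\xi$ the slack of the reference set and $J$ the frame containing slot $T$:
\begin{equation}\label{master}
\Err(T)\leq500L\sum_{j=1}^J(D_j+1)+\frac6\xi\sum_{j=1}^Jk_j\rho_j+4k_J+320\log\frac1\delta.
\end{equation}
\end{theorem}
\begin{proof}
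The case $T=1$ is trivial, so let $J\geq1$.

\emph{Within a frame.} One slot changes $M$ by at most $2$. During an epoch, $M$ therefore rises by at most $4LV+2\leq5LV$. Let $V_j$ be the parameter of the last epoch of frame $j$. The parameters double, so $M$ rises by at most $10LV_j$ during the frame.

Let $U_j$ be the largest parameter of an epoch of frame $j$ that ends in a false overflow, with $U_j=0$ if there is none. If $V_j>16$, the epoch with parameter $V_j/2$ overflowed. Either that overflow was false, or $V_j/2<16D_j$. In all cases
\[V_j\leq16+32D_j+2U_j.\]
Each parameter is used at most once in a frame. By Lemma \ref{lem:false}, the conditional mean of $e^{LU_j/16}$ given the history before frame $j$ is at most
\[1+\sum_{V=16,32,\ldots}e^{-LV/16}<e.\]
Hence $\exp\sum_{j\leq J}(LU_j/16-1)$ is a supermartingale in $J$. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}\label{good}
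L\sum_{j=1}^JU_j\leq16J+16\log\frac1\delta\qquad\textrm{for all }J.
\end{equation}
This event does not involve the reference set. The rest of the proof is deterministic.

\emph{Between frames.} At the end of frame $j-1$ we have $\psi(\theta)=\theta\cdot\bQ+k_{j-1}\widehat g_{j-1}(\theta)$. For $j=1$, take this as a definition, with $\widehat g_0=0$ and hence $M=0$. Since $2k_j=k_{j-1}+m_j$, step 1 adds to $\psi(\theta)$ the quantity
\[k_{j-1}\big(\widehat g_j(\theta)-\widehat g_{j-1}(\theta)\big)+m_j\big(\widehat g_j(\theta)-\theta\cdot\by_j\big).\]
The second term is nonpositive because $\by_j\in\widehat{\mathcal{A}}_j$. The first is $k_{j-1}/t_j$ times the sum of $g_t-\widehat g_{j-1}$ over frame $j-1$. It is at most $D_{j-1}$ for $j\geq2$, and at most $1$ for $j=1$. On the event \eqref{good}, the value of $M$ just after slot $T$ therefore satisfies
\begin{equation}\label{Mbound}
M\leq1+\sum_{j=1}^J\big(D_j+160L+320LD_j+20LU_j\big)\leq500L\sum_{j=1}^J(D_j+1)+320\log\frac1\delta.
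\end{equation}

\emph{From the potential to the error.} At that moment $1\leq n\leq2k_J-1$ and $\sum_{j\leq J}m_j=(T-1)+(n-1)$. Evaluating $\psi$ at the vertices of $\Theta$ gives $Q_l\leq M+n$ for every $l$. Since $\bQ=\sum_{t=2}^T\bz[t]-\sum_{j\leq J}m_j\by_j$, we have
\[\sum_{t=1}^T(\bz[t]-\bb)=(\bz[1]-\bb)+\bQ+\sum_{j=1}^Jm_j(\by_j-\bb)+(n-1)\bb.\]
By Lemma \ref{lem:target} and $m_j\leq2k_j$, each coordinate is at most $M+2n+1+\frac6\xi\sum_{j\leq J}k_j\rho_j$. Now apply \eqref{Mbound}.
\end{proof}

Suppose the path is $(\Delta,H)$-regular up to the end of frame $j\geq1$. Then $\rho_j\leq\Delta t_j^{H-1}$, $t_j\geq k_j/2$, and $D_j\leq\Delta k_j^H+k_j\rho_j$. Together with boundedness, this gives
\begin{equation}\label{framebounds}
k_j\rho_j\leq\min\{2k_j,~2\Delta k_j^H\},\qquad D_j+1\leq\min\{3k_j,~4\Delta k_j^H\}.
\end{equation}
The bounds $2k_j$ and $3k_j$ hold on every path.

\subsection{Convergence time with a known horizon}
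Given $T$, let $m$ be the largest integer with $3\cdot2^m-2\leq T$. Start from the frame lengths
\[1,2,4,\ldots,2^m,\ldots,4,2,1,\]
whose sum is $3\cdot2^m-2$. The number of remaining slots is less than $3\cdot2^m$, so it is a sum of at most two copies of $2^m$ and distinct smaller powers of two. Insert a frame of each of these lengths next to a frame of equal length. The resulting frames fill exactly $T$ slots and satisfy \eqref{frames}. Each length occurs at most three times, and the last length is $1$.

\begin{theorem}\label{thm:known}
There is an absolute constant $C$ with the following property. Run the algorithm with these frames. With probability at least $1-\delta$, for every reference set with slack $\xi$ and every $(\Delta,H)$ for which the path is regular up to $T$,
\[\Err(T)\leq320\log\frac1\delta+C\Big(L+\frac1\xi\Big)\cdot\begin{cases}\Delta\log(2+T/\Delta),&H=0,\\ \Delta T^H/H,&0<H<1.\end{cases}\]
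\end{theorem}
\begin{proof}
We have $k_J=1$. By \eqref{framebounds}, the first three terms of \eqref{master} total at most an absolute constant times
\[\Big(L+\frac1\xi\Big)\sum_{i\geq0:\,2^i\leq T}\min\{2^i,\Delta2^{iH}\}.\]
For $H=0$, the terms with $2^i\leq\Delta$ total at most $2\Delta$. There are at most $1+\log_2(2+T/\Delta)$ other terms, each equal to $\Delta$. For $H>0$, the sum is at most $\Delta T^H/(1-2^{-H})\leq2\Delta T^H/H$.
\end{proof}

Fix $L$, $\xi$ and $H>0$, and suppose the input is surely regular. Then the algorithm gives an $\varepsilon$ approximation with probability at least $1-\delta$ at any prescribed horizon beyond $\mathcal{O}(\tau+\varepsilon^{-1}\log\frac1\delta)$. For $H=0$, replace $\tau$ by $\tau\log\frac2\varepsilon$. The algorithm does not depend on $\delta$, so integrating the tail gives the bound of the theorem for $\expect{\Err(T)}$, with $1$ in place of $\log\frac1\delta$. The reference set may also depend on the path. The choice $\Abar=\frac1T\sum_{t\leq T}\operatorname{conv}\mathcal{A}(w[t])$, when it has slack, makes $z^{opt}$ the fractional hindsight optimum.

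\subsection{Convergence time without a horizon}
Now let $k_1=1$. Keep the current frame length $k$ until the sum of $D_j+1$ over the completed frames $j\geq1$ of that length reaches $k$, and then double the length.

\begin{theorem}\label{thm:free}
There is an absolute constant $C$ with the following property. Run the algorithm with this rule. With probability at least $1-\delta$, for every $T$, every reference set with slack $\xi$, and every $(\Delta,H)$ for which the path is regular up to $T$,
\[\Err(T)\leq C\Big(L+\frac1\xi\Big)(\Delta T)^{1/(2-H)}+320\log\frac1\delta.\]
\end{theorem}
\begin{proof}
Put $\alpha=1/(2-H)\in[\frac12,1)$ and $R=(\Delta T)^\alpha$. Since $D_j+1\leq3k_j$, the frames of length $k$ contribute at most $4k$ to $\sum_j(D_j+1)$. Hence $\sum_{j\leq J}(D_j+1)\leq8k_J$.

If $k_J=2k\geq2$, the threshold for length $k$ was reached before slot $T$, using at most $T/k$ frames. By \eqref{framebounds}, $k\leq(T/k)\cdot4\Delta k^H$, so $k\leq4R$. Thus $k_J\leq8R$ in every case.

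It remains to bound $\sum_{j\leq J}k_j\rho_j$. The last term is at most $2k_J$. A slot $t$ in frame $j$, with $1\leq j<J$, satisfies $t\leq3t_j$. Therefore
\[\rho_j\leq3\min\{1,\Delta t^{H-1}\}\leq3(\Delta t^{H-1})^\alpha=3\Delta^\alpha t^{\alpha-1}.\]
Summing over $t\leq T$ gives $\sum_{j<J}k_j\rho_j\leq6R$. Substitute these bounds in \eqref{master}.
\end{proof}

For fixed $L$, $\xi$ and $H$, the resulting convergence time is $\mathcal{O}(\tau/\varepsilon+\varepsilon^{-1}\log\frac1\delta)$.

\section{Lower Bounds on the Convergence Time}
In this section the input is independent of the controller's randomness. The controller may know the law of the input and the reference set.

\subsection{Two preliminary lemmas}
The first lemma lets us specify an input through its dual functions.

\begin{lemma}\label{lem:realize}
Let $g$ be concave on $\Theta$, with $\|g\|\leq1/3$ and $\ell_1$-Lipschitz constant at most $1/3$. Then $g$ is the dual function of a nonempty compact convex subset of $[-1,1]^{L+1}$.
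\end{lemma}
\begin{proof}
Take the set of $\bz\in[-1,1]^{L+1}$ with $\theta\cdot\bz\geq g(\theta)$ on $\Theta$. At an interior point $\phi$, there is an affine function $\theta\mapsto\theta\cdot\bz$ that lies above $g$ and touches it. This function is also $1/3$-Lipschitz on $\Theta$. Since $\Theta$ has diameter $2$, its values $z_l$ at the vertices lie in $[-1,1]$. So the dual function of the set equals $g$ in the interior, and everywhere by continuity.
\end{proof}

The second is weak duality for the causality requirement, in the spirit of \cite{BSS}.

\begin{lemma}\label{lem:dual}
Suppose $\overline g\leq0$ on $\Theta$, and $\overline g\leq-\xi$ where $\theta_0=0$. Then $\Abar$ has slack $\xi$. Let $\theta^*$ be a random point of $\Theta$, and let $\mathcal{G}_t$ be a $\sigma$-field that determines $w[1],\ldots,w[t]$, all independent of the controller's randomness. Then every causal controller satisfies
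\[\expect{\Err(T)}\geq\sum_{t=1}^T\expect{g_t(\theta_t^*)},\qquad\theta_t^*=\expect{\theta^*\,|\,\mathcal{G}_t}.\]
\end{lemma}
\begin{proof}
Identity \eqref{minimax}, applied to coordinates $1,\ldots,L$, gives the slack. Applied to all coordinates, it gives $z^{opt}\leq0$. Hence $\Err(T)\geq\sum_t\theta^*\cdot\bz[t]$. The decision $\bz[t]$ is determined by $\mathcal{G}_t$ and the controller's randomness, so $\expect{\theta^*\cdot\bz[t]}=\expect{\theta_t^*\cdot\bz[t]}\geq\expect{g_t(\theta_t^*)}$.
\end{proof}

\subsection{One constraint with a known horizon}
Lower bounds for $L=1$ extend to larger $L$ by repeating the constraint. Part 2 below resembles the logarithmic lower bound for the multisecretary problem \cite{Bray}, with small smooth perturbations in place of sampling noise.

\begin{theorem}\label{thm:log}
Let $L=1$.
\begin{enumerate}
\item For all $T$, $\Delta$ and $H$, there is a $(\Delta,H)$-regular input with slack $1$ on which every schedule has $\Err(T)=\min\{T,\Delta T^H\}$.
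\item For integers $T\geq\Delta\geq1$, there is a random input with slack $1/16$, all of whose paths are $(\Delta,0)$-regular, on which every causal controller has
\[\expect{\Err(T)}\geq\frac\Delta{35}\big\lfloor\log_4(1+3T/\Delta)\big\rfloor.\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, take $\Abar=\{(0,-1)\}$. Offer only the option $(\min\{1,\Delta T^{H-1}\},-1)$ in the first $T$ slots, and only $(0,-1)$ afterwards.

For part 2, write $\theta=(\frac12-\lambda,\frac12+\lambda)$ with $|\lambda|\leq\frac12$, and take $\overline g=-\lambda^2/4$. Let $\varphi(x)=x/(1+x^2)$. This is the real part of $1/(x+\sqrt{-1})$, so $|\varphi'|\leq1$ and $|\varphi''|\leq2$. Also $|\varphi(x)|\leq\min\{|x|,1/|x|\}$.

Put $q=\lfloor\log_4(1+3T/\Delta)\rfloor$ and $r_i=2^{i-q}$, and let $\sigma_1,\ldots,\sigma_q$ be independent fair signs. The horizon ends with blocks $i=1,\ldots,q$, in this order. Block $i$ has $\Delta/r_i^2$ slots, in which
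\[g_t=\tfrac14\big(-\lambda^2+\sigma_ir_i^2\varphi(\lambda/r_i)\big).\]
The blocks use $\Delta(4^q-1)/3\leq T$ slots. In all other slots, $g_t=\overline g$. These functions satisfy the hypotheses of Lemma \ref{lem:realize}. The deviation on any window is at most $\frac\Delta4\sum_i|\varphi(\lambda/r_i)|\leq\Delta$, by summing two geometric series.

Apply Lemma \ref{lem:dual} to the point $\theta^*$ with $\lambda=\frac14\sum_{i\leq q}\sigma_ir_i$, with $\mathcal{G}_t$ generated by the signs of the blocks begun so far. The slots before block $1$ contribute zero. In block $i$, the conditional mean of $\lambda$ is $\lambda_i=\frac14\sum_{j\leq i}\sigma_jr_j$, and $\expect{\lambda_i^2}\leq r_i^2/12$. The variable $x=\sigma_i\lambda_i/r_i$ lies in $(0,\frac12)$ and has mean $\frac14$. Since $\varphi$ is odd,
\[\expect{\sigma_i\varphi(\lambda_i/r_i)}=\expect{\varphi(x)}\geq\tfrac45\expect{x}=\tfrac15.\]
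Each block therefore contributes at least $\frac\Delta4(\frac15-\frac1{12})\geq\Delta/35$.
\end{proof}

\subsection{One constraint without a horizon}\label{sec:horizon}
The next bound holds even for a controller that sees the whole future.

\begin{theorem}\label{thm:horizon}
Let $L=1$, $\Delta\geq1$, $0\leq H<1$ and $0<\varepsilon\leq1/200$. There is a deterministic periodic input with slack $1/2$, which is $(\Delta,H)$-regular up to every slot, with the following property. For every randomized schedule there is a slot $T\geq c_H\tau/\varepsilon$ with $\Pr(\Err(T)>\varepsilon T)\geq1/16$. Here $c_H>0$ depends only on $H$.
\end{theorem}
\begin{proof}
Put
\[\eta=100\varepsilon,\qquad k=4\Big\lfloor\tfrac14\Big(\frac\Delta{50\varepsilon}\Big)^{1/(1-H)}\Big\rfloor,\qquad q=\Big\lfloor\frac1{48\varepsilon}\Big\rfloor,\qquad T_0=qk.\]
Then $T_0\geq c_H\tau/\varepsilon$ and $3\varepsilon T_0\leq k/16$. The event is a sign $\sigma$ that alternates in runs of $k$ slots. Its two options are $\frac s2(-1-\sigma\eta,\,1)$ for $s=\pm1$. Let $\Abar$ be the average of the convex hulls of the two option sets. Their dual functions differ by at most $\eta$. A window of $n$ slots thus has deviation at most $\frac\eta2\min\{n,k\}\leq\Delta n^H$.

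The choice $s=-1$ gives slack $1/2$. Every option satisfies $z_0+z_1=-\sigma s\eta/2$, so $z^{opt}=-\eta/2$, attained by $s=\sigma$. Let $E_l(T)=\sum_{t\leq T}(z_l[t]-b_l)$, and let $N(T)$ count the slots up to $T$ with $s\neq\sigma$. Then
\begin{equation}\label{mismatch}
E_0(T)+E_1(T)=\eta N(T)\geq0.
\end{equation}

Fix a schedule. Call $T\in(T_0,3T_0]$ \emph{good} if $\Err(T)\leq\varepsilon T$, and \emph{bad} otherwise. By \eqref{mismatch}, a good slot has $|E_1(T)|\leq k/16$. Consider one of the $q$ runs in $(T_0,2T_0]$, and suppose it has fewer than $k/4$ bad slots. Then its first and last quarters contain good slots $T_1$ and $T_2$. The window $(T_1,T_2]$ has at least $k/2$ slots, and the choices $s$ in it sum to at most $k/4$ in absolute value. So the run has at least $k/8$ slots with $s\neq\sigma$.

If at least half of the $q$ runs are of this kind, then $N(2T_0)\geq T_0/16$. By \eqref{mismatch}, every $T\in(2T_0,3T_0]$ then has $\Err(T)\geq\eta T_0/32>3\varepsilon T_0$ and is bad. Otherwise the other runs contain at least $T_0/8$ bad slots. In both cases, at least $1/16$ of the slots in $(T_0,3T_0]$ are bad. Averaging over the randomness of the schedule completes the proof.
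\end{proof}

\subsection{Many constraints}
In \cite{WYN}, one constraint admits a better bound than several. For dependent events the number of constraints has a polynomial effect, although the error is measured by the worst single coordinate.

\begin{theorem}\label{thm:dim}
There are absolute constants $c,C,L_0>0$ with the following property. For integers $L\geq L_0$, $\Delta\geq1$ and $T\geq L^C\Delta$, there is a random input with slack $1/12$, all of whose paths are $(\Delta,0)$-regular, on which every causal controller has $\expect{\Err(T)}\geq cL^{1/3}\Delta$.
\end{theorem}

The proof is in Appendix \ref{app:dim}. It compresses the load balancing adversary of Azar, Naor and Rom \cite{ANR} by a random projection, and then localizes it so that \eqref{regular} holds on all of $\Theta$.

\section{Application to Correlated Fading Channels}
A tail bound at each fixed $\theta$ is enough to apply our results to a stochastic model.

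\begin{corollary}\label{cor:prob}
Let Assumptions \ref{as:bounded}--\ref{as:slack} hold, and let $0<H<1$. Suppose that for every $\theta\in\Theta$, every window $I$ and every $x>0$,
\begin{equation}\label{tail}
\Pr\Big(\Big|\sum_{t\in I}\big(g_t(\theta)-\overline g(\theta)\big)\Big|>K|I|^H\sqrt x\Big)\leq2e^{-x}.
\end{equation}
Then for each $T$, the known-horizon algorithm satisfies the bound of Theorem \ref{thm:known} with probability at least $1-2\delta$, where
\[\Delta=4L+K\sqrt{(L+2)\log(T+1)+\log(2/\delta)}.\]
\end{corollary}
\begin{proof}
At most $(T+1)^L$ points of $\Theta$ have all coordinates in $\frac1T\mathbb{Z}$. Every point of $\Theta$ is within $\ell_1$ distance $2L/T$ of one of them, and moving to it changes a window sum by at most $4L$. A union bound over these points and at most $T^2$ windows shows that the path is $(\Delta,H)$-regular up to $T$ with probability at least $1-\delta$.
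\end{proof}

Consider a transmitter with $L$ users. The event $w[t]\in\mathbb{C}^L$ lists their channel coefficients. In each slot the transmitter selects one user $l$ and a power $P\in[0,1]$, and serves that user at rate $\min\{1,\log(1+P|w_l[t]|^2)\}$. User $l$ requires an average rate $a_l\in[0,1]$. Let $z_0=P$, and let $z_l$ be $a_l$ minus the rate given to user $l$. Assume the requirements can be met with slack $\xi$. Each rate is $1$-Lipschitz in $w[t]$, and hence so is $g_t(\theta)$.

\emph{Gaussian fading.} Let $w[t]$ be a stationary Gaussian process with bounded spectral density. Then the real covariance matrix of the samples in any window has operator norm at most some constant $\Lambda$. The sum of $g_t(\theta)$ over $n$ slots is $\sqrt n$-Lipschitz in these samples. Gaussian concentration (Appendix \ref{app:basic}) gives \eqref{tail} with $H=1/2$ and $K=\sqrt{2\Lambda}$. For fixed $L$, $\xi$ and $\Lambda$, the known-horizon convergence time at confidence $1-2\delta$ is
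\[\mathcal{O}\Big(\frac1{\varepsilon^2}\log\frac2{\varepsilon\delta}\Big).\]
This includes Rayleigh fading with a flat band-limited Doppler spectrum. Such a process is determined by its remote past, so it is not strongly mixing, and arguments based on a mixing time do not apply.

\emph{Two-ray fading.} Let $w_l[t]=c_l+c_l'\exp(2\pi\sqrt{-1}\,\nu t)$, where $\nu$ is an irrational number with bounded partial quotients. Let $\overline g$ be the average over a uniform phase. Koksma's inequality and the discrepancy bound for such rotations (Appendix \ref{app:basic}) make the path $(\mathcal{O}(\log T),0)$-regular up to $T$. For a fixed system, Theorem \ref{thm:known} gives the known-horizon convergence time $\mathcal{O}(\varepsilon^{-1}(\log^2\frac2\varepsilon+\log\frac1\delta))$. The same controller attains both rates without being told which channel it faces.

\section{Conclusions}
With bounded decisions, slack, a fixed number of constraints and a known horizon, the error of time average optimization is at most a logarithmic factor above the averaging error of its input, apart from an additive confidence term. No independence or mixing is needed. Without a horizon, the worst-case convergence time on regular paths is of order $1/\varepsilon$ times the averaging time. The exact dependence on the number of constraints remains open. For $H=0$ and a known horizon, it lies between $L^{1/3}/\log L$ and $L$.

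\appendices

\section{Basic results}\label{app:basic}
\emph{Ville's inequality} \cite{Durrett}. If $W_r$ is a nonnegative supermartingale with $W_0=1$, then $\Pr(\sup_rW_r\geq x)\leq1/x$ for $x>0$.

\emph{Johnson--Lindenstrauss lemma} \cite{DG}. Given $N\geq2$ vectors in a Euclidean space and $\eta\in(0,1)$, there is a linear map $\Pi$ into dimension $\mathcal{O}(\eta^{-2}\log N)$ such that $|\Pi a\cdot\Pi b-a\cdot b|\leq\eta|a||b|$ for any two of them, equal or not. This follows from the usual statement for distances by polarization, applied to the normalized vectors and their negatives.

\emph{Gaussian concentration} \cite[Theorem 5.6]{BLMbook}. If $X$ is Gaussian with covariance of operator norm at most $\Lambda$, and $f$ is $\ell$-Lipschitz, then $\Pr(|f(X)-\expect{f(X)}|>\ell\sqrt{2\Lambda x})\leq2e^{-x}$.

\emph{Rotations} \cite[Chapter 2, Theorems 3.4 and 5.1]{KN}. Let $\nu$ be irrational with bounded partial quotients, and let $f$ have period $1$ and variation at most $K$ over a period. Then $|\sum_{t=1}^nf(x+t\nu)-n\int_0^1f|\leq C_\nu K\log(n+1)$ for all $x$ and $n$.

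\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}
\emph{Step 1: A tree in low dimension.} Take a complete binary tree of depth $h=\lfloor c_0L^{1/3}\rfloor$, where $c_0$ is a small absolute constant. Choose $L_0$ so that $h\geq16$. For a leaf $x$, let $P_x$ be the set of the $h$ non-root nodes on its path. A \emph{selection} is a set obtained from some root-to-leaf path and some $i\leq h$ by picking one child of each node of the path at depths $0,\ldots,i-1$. Each $P_x$ is a selection. There are at most $4^h$ selections and at most $2^{h+1}$ single nodes.

Apply the Johnson--Lindenstrauss lemma with $\eta=1/h$ to the indicator vectors of these sets. The dimension needed is $\mathcal{O}(h^3)$, which is at most $L$ if $c_0$ is small. Write $v_U\in\mathbb{R}^L$ for the image of a set $U$, and $v_a$ for that of a single node $a$. For all selections $U$, nodes $a$ and leaves $x$, we have $v_U=\sum_{a\in U}v_a$, $|v_U|^2\leq2h$, $|v_a|^2\leq2$, and
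\begin{equation}\label{JL}
\big|v_U\cdot v_{P_x}-|U\cap P_x|\big|\leq1,\qquad\big|v_a\cdot v_{P_x}-1_{\{a\in P_x\}}\big|\leq h^{-1/2}\leq\tfrac14.
\end{equation}
Let $\mathcal{K}$ be the convex hull of the points $v_{P_x}$, and let $d(y)$ be the Euclidean distance from $y\in\mathbb{R}^L$ to $\mathcal{K}$.

Draw a leaf $\omega$ uniformly, and let $\omega_i$ be its ancestor at depth $i$. For $1\leq i\leq h$, define
\[f_i(y)=\min\{v_a\cdot y:~a\textrm{ is a child of }\omega_{i-1}\}.\]
The sum $f_1+\cdots+f_i$ is a minimum of functions $v_U\cdot y$ over selections $U$. By \eqref{JL}, it is at least $-1$ on $\mathcal{K}$. One of these selections consists of the children that are not on the path to $\omega$. No path contains two of them, so the sum is at most $2$ on $\mathcal{K}$. It is also $\sqrt{2h}$-Lipschitz. Hence
\begin{equation}\label{partial}
|f_1(y)+\cdots+f_i(y)|\leq3\qquad\textrm{whenever }d(y)\leq2/h.
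\end{equation}

\emph{Step 2: Localization.} Fix a smooth function $\zeta:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. Put $\chi(y)=\zeta(h^2d(y)^2)$. The gradient of $d^2$ is $2$-Lipschitz and has norm $2d$. Thus $\nabla\chi$ has norm $\mathcal{O}(h)$ and Lipschitz constant $\mathcal{O}(h^2)$. On the support of $\chi$ we have $|y|=\mathcal{O}(\sqrt h)$. Consequently, for some $B=\mathcal{O}(h^4)$, every function $y\mapsto\chi(y)\,v_a\cdot y$ has a $(B/h)$-Lipschitz gradient. Define
\[\overline G(y)=-B\Big(h\,d(y)+\frac{|y|^2}{2h}-1\Big)_+,\qquad G_i=\overline G+\chi f_i.\]
The function $\overline G$ is concave and nonpositive, and it vanishes on $\mathcal{K}$.

We claim that $\overline G(y)+\chi(y)\,v_a\cdot y$ is concave. On the open set $\{d<\sqrt2/h\}$, it agrees with the concave function $\overline G(y)+v_a\cdot y$. On the open set $\{d>1/h\}$, it agrees with
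\[\Big(\chi(y)\,v_a\cdot y-\frac B{2h}|y|^2\Big)-Bh\,d(y)+B,\]
which is concave by the choice of $B$. The two sets cover $\mathbb{R}^L$, and a locally concave function on $\mathbb{R}^L$ is concave. This proves the claim. Since $\chi\geq0$, each $G_i$ is the minimum of two such functions and is concave. By \eqref{partial}, $|\sum_{j\leq i}(G_j-\overline G)|\leq3$ everywhere.

\emph{Step 3: The input.} Define the injective affine map $y:\Theta\to\mathbb{R}^L$ by $y_l(\theta)=\sqrt{2h}\,(4L\theta_l-1)$ for $l=1,\ldots,L$. Every point of $\mathcal{K}$ has a preimage with $0\leq\theta_l\leq1/(2L)$ for $l\geq1$, and hence with $\theta_0\geq1/2$. Choose an integer $N=L^{\mathcal{O}(1)}$ that bounds the absolute values and $\ell_1$-Lipschitz constants on $\Theta$ of $\overline G\circ y$ and of all possible $G_i\circ y$.

The input starts with blocks $i=1,\ldots,h$ of $N\Delta$ slots each. They fit in the horizon if $C$ is large. Set
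\[\overline g(\theta)=\frac{\overline G(y(\theta))}{6N}-\frac16\Big(\frac12-\theta_0\Big)_+,\qquad g_t(\theta)=\frac{G_i(y(\theta))}{6N}-\frac16\Big(\frac12-\theta_0\Big)_+\quad\textrm{in block }i,\]
and let $g_t=\overline g$ after the blocks. Lemma \ref{lem:realize} applies to all these functions. The sum of $g_t-\overline g$ up to the end of a block has norm at most $\Delta/2$. Every other initial sum is a convex combination of two such sums, counting the empty one. So every path is $(\Delta,0)$-regular. Moreover $\overline g\leq0$, and $\overline g\leq-1/12$ where $\theta_0=0$.

Apply Lemma \ref{lem:dual} with $y(\theta^*)=v_{P_\omega}$. Let $\mathcal{G}_t$ be generated by $\omega_{i-1}$ in block $i$, and by $\omega$ after the blocks. Then $y(\theta_t^*)\in\mathcal{K}$ for all $t$, so $\overline g(\theta_t^*)=0$ and $\chi(y(\theta_t^*))=1$. Given $\omega_{i-1}$, each of its children lies in $P_\omega$ with probability $1/2$. By \eqref{JL}, $f_i(y(\theta_t^*))\geq1/4$ in block $i$. Therefore
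\[\expect{\Err(T)}\geq h\cdot N\Delta\cdot\frac1{6N}\cdot\frac14=\frac{h\Delta}{24},\]
which proves the theorem.

\end{document}
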